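# Noise Amplification by Implicit Regularization with Logarithmically Many Measurement Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Jayalal and Kalyani (2025) recover a row-sparse matrix from $L$ measurement vectors by running gradient descent on a Hadamard factorization. They propose the method as tuning-free. We show that with noise, its stopping time cannot be dispensed with. As the initialization vanishes, the dynamics converge to a greedy procedure that adds rows until their number equals the number $M$ of measurements. We prove this for all $L\ge2$ for gradient descent with the matrix factor updated first. We prove it for gradient flow when $L\ge4(M+K)$ and the $K$-row-sparse signal is strong. For a Gaussian sensing matrix with $N$ columns, the limit multiplies the noise energy by at least
$$c\left(\frac{M}{K+\log^3N}\right)^{1-16\sqrt{(\log N)/L}}.$$
Thus $O(\log N)$ measurement vectors already cause polynomial amplification, whereas $\ell_1$ interpolation of each vector separately has bounded amplification.

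## 1 Introduction

In the multiple measurement vector (MMV) problem one observes $Y=AX^\star+W\in\mathbb R^{M\times L}$ and seeks $X^\star\in\mathbb R^{N\times L}$, which has $K$ nonzero rows. The IR-MMV method of Jayalal and Kalyani (2025) writes $X=(g^{\odot2}\mathbf 1_L)\odot V$. It minimizes the unpenalized squared loss from a balanced initialization of small scale $\alpha$. Their Theorem 5.6 keeps the gradient flow near a row-sparse trajectory, and its proof covers a time interval of order $1/\alpha$.

A method that knows neither the sparsity nor the noise level needs a guarantee that survives when it runs too long. For one measurement vector such a guarantee exists. Hadamard gradient flow converges to an approximate $\ell_1$ interpolant (Chou et al., 2023), and for Gaussian $A$ the error of that interpolant is at most a constant times the noise (Wojtaszczyk, 2010).

We show that the MMV analogue fails by a polynomial factor. The limiting dynamics never discard a row, so they end by inverting a square submatrix of $A$ chosen one column at a time. Once $L\gg\log N$, no such selection can keep the solution small.

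The paper makes three contributions.

1. We identify every plateau of the limiting trajectory for non-orthogonal sensing matrices (Theorem 5.4). Two monotone quantities prevent rows from being discarded, one for gradient descent and one for gradient flow.
2. We prove a lower bound on the error of sequential selection rules run to interpolation (Theorem 5.5). It holds for every signal and also covers simultaneous orthogonal matching pursuit.
3. We deduce that on strong signals the method visits the oracle estimator and then leaves it for a solution with polynomially amplified noise (Corollary 5.6).

## 2 Related Works

**Implicit Regularization for Sparse Recovery:** For a single vector the dynamics form a mirror flow, which identifies their limit (Chou et al., 2023). Li et al. (2023) studied the grouped factorization used here and showed that it is not a mirror flow. Their guarantees use early stopping, together with either an orthogonal design or weight normalization. Neither they nor Jayalal and Kalyani determine the limit on noisy data.

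**Saddle-to-Saddle Dynamics:** Pesme and Flammarion (2023) and Zhao et al. (2026) describe vanishing-initialization trajectories of diagonal networks with scalar coordinates. There, coordinates can leave the support and the limit minimizes a weighted $\ell_1$ norm. Greedy limits go back to Li et al. (2021). Our Algorithm 1 follows the template of Kunin et al. (2025), in which dormant units race to activate and active units refit. Yarotsky et al. (2026) prove a limit of this type for diagonal tensors, whose sectors are orthogonal. In our setting each activation changes all other rows, and the difficulty is to show that none returns to zero. The fact that finite steps break conservation laws is well known (Kunin et al., 2021); we use the sign of the defect.

**Risk of Sparse Interpolation:** The closest lower bounds are those of Muthukumar et al. (2020) and Chatterji and Long (2022) for $L=1$. For interpolants with $M$ nonzero entries they give amplification at least $c/\log^2(3N/M)$. For $\ell_1$ interpolation the true order is $1/\log(N/M)$ (Wang et al., 2022). These quantities are bounded. Ours grows with $M$, like the double descent peak of least squares (Hastie et al., 2022), although $N$ may be far larger than $M$. The proof borrows the resolvent potential with a moving shift from Batson et al. (2012) and Srivastava and Vershynin (2013).

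## 3 Preliminaries

**Notations:** The Euclidean norm is $|\cdot|$, and $e=\mathbf 1_L^\top/\sqrt L$. The columns $a_i$ of $A$ have unit norm, and $\mu=\max_{i\ne j}|\langle a_i,a_j\rangle|$. The rows of $X$ and of $A^\top(Y-AX)$ are written as column vectors $x_i$ and $\lambda_i$. The row support of $X^\star$ is $S$, with $|S|=K\ge0$.

For $|T|\le M$, let $\Pi_T$ project onto the orthogonal complement of the columns indexed by $T$. Let $X^T$ be the least-squares fit supported on the rows $T$, so that $Y-AX^T=\Pi_TY$.

**Definition 3.1 (Gaussian model).** The signal $X^\star$ is fixed. The columns are $a_i=\zeta_i/|\zeta_i|$ for independent standard Gaussian vectors $\zeta_i\in\mathbb R^M$. The noise $W$ is independent of $A$ and has i.i.d. $\mathcal N(0,\sigma^2)$ entries, with $\sigma>0$. The *amplification* of an estimate $X$ is
$$\mathcal A(X)=\frac{\|X-X^\star\|_F^2}{\sigma^2ML}.$$

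**Definition 3.2 (Strong signal).** Let $c_0=10^{-3}$. The signal is *strong* if $K\mu\le c_0$ and, for some $\rho>0$,
$$\max_i|W^\top a_i|\le c_0\rho,\qquad \rho\le|x_j^\star|\le3\rho\ \text{ and }\ \langle x_j^\star,e\rangle\ge0\quad(j\in S).$$

The zero signal is strong. So are the constant-row test signals of Jayalal and Kalyani, when the coherence and the noise are small enough.

## 4 IR-MMV and Its Greedy Limit

Rescaling the factors and time by numerical constants (Appendix A) gives $x_i=\gamma_i^2v_i$, with $v_i(0)=\alpha e$ and $\gamma_i(0)=\alpha$. The gradient flow is
$$\dot v_i=\gamma_i^2\lambda_i,\qquad \dot\gamma_i=\gamma_i\langle\lambda_i,v_i\rangle.\tag{GF}$$
We also consider gradient descent with step size $\eta$,
$$v_i^+=v_i+\eta\gamma_i^2\lambda_i,\qquad \gamma_i^+=\gamma_i\big(1+\eta\langle\lambda_i,v_i^+\rangle\big),\tag{GD}$$
and write $X(t)$ for iterate $\lfloor t/\eta\rfloor$. This is the algorithm of Jayalal and Kalyani with its two updates in the opposite order: they update $g$ first.

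On the time scale $\tau=\alpha t$, a row of size $\alpha$ sees an almost constant residual. This suggests the following procedure.

> **Algorithm 1 (Greedy limit).** Set $T_0=\emptyset$, $\tau_0=0$ and $u_i(0)=e$ for all $i$. For $\ell=0,\dots,M-1$:
>
> 1. For each $i\notin T_\ell$, continue $u_i$ from time $\tau_\ell$ by $\;u_i'=|u_i|^2\,Y^\top\Pi_{T_\ell}a_i$.
> 2. Let $\tau_{\ell+1}$ be the first time at which some $u_i$ blows up. Set $T_{\ell+1}=T_\ell\cup\{i\}$.
>
> **Output:** $X^{T_M}$.

We call $(A,Y)$ *regular* if three conditions hold:

- any $M$ columns of $A$ are linearly independent;
- each $X^T$ has $|T|$ nonzero rows;
- in each round the first blow-up time is finite and is attained by exactly one index.

## 5 Theoretical Analysis

A row with $\gamma_i=0$ cannot move. An active row that approached this state could drop out of the fit, and Algorithm 1 would then be the wrong limit. The first two lemmas are used to exclude this.

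**Lemma 5.1 (Unbalancedness).** *The quantity $b_i=\gamma_i^2-|v_i|^2$ is constant under (GF). Under (GD),*
$$b_i^+-b_i=|v_i^+-v_i|^2+(\gamma_i^+-\gamma_i)^2.$$

*Proof sketch (full proof in Appendix A).* Expand both squares. ∎

The first statement is the known balancedness law. The second shows that under (GD), one step of appreciable size keeps $\gamma_i$ away from zero permanently. The flow needs a different argument.

**Lemma 5.2 (Weighted losses).** *Let $\Omega\in\mathbb R^{L\times L}$ be positive definite with condition number below $(2+\sqrt3)^2$. Then*
$$J_\Omega(X)=\operatorname{tr}\big[(Y-AX)\,\Omega\,(Y-AX)^\top\big]$$
*has negative derivative along every balanced solution of (GF), except at equilibria.*

*Proof sketch (full proof in Appendix A).* The row velocity $\dot x_i$ is within $30^\circ$ of $\lambda_i$. The vector $\Omega\lambda_i$ is less than $60^\circ$ from $\lambda_i$. ∎

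We will choose $\Omega$ to whiten the noise. Then $J_\Omega(X^T)=M-|T|$ whenever $T\supseteq S$, so the support must grow at every transition.

**Lemma 5.3 (Regularity).** *If $L\ge2$ and $N\ge M\ge3$, almost every $(A,Y)$ is regular.*

*Proof sketch (full proof in Appendix B.1).* Along a great circle of possible values of one column, a tie is a zero of a nonzero holomorphic function. ∎

**Theorem 5.4 (Limiting trajectory).** *Let $(A,Y)$ be regular. Consider either of the following.*

*(a) The iteration (GD), with any fixed step size $\eta\le\eta_0(A,Y)$.*

*(b) The flow (GF), with a strong signal. Assume also that the rows of $X^\star$ lie in the row space of some $Q\in\mathbb R^{K\times L}$ for which $B=\binom QW$ has full row rank and condition number below $2+\sqrt3$.*

*Then, as $\alpha\to0$,*
$$X(\tau/\alpha)\to X^{T_\ell}\quad(\tau_\ell<\tau<\tau_{\ell+1}),\qquad \sup_{t\ge\tau/\alpha}\|X(t)-X^{T_M}\|_F\to0\quad(\tau>\tau_M).$$
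*For small $\alpha$ the limit $X_\infty^\alpha=\lim_{t\to\infty}X(t)$ exists. If the signal is strong, then $T_K=S$.*

*Proof sketch (full proof in Appendix B.2).* Between activations the active rows stay near their least-squares fit, and the other rows follow Algorithm 1. Each activation takes time $o(1/\alpha)$. Lemma 5.1 or Lemma 5.2 shows that it ends at the fit on the enlarged support. ∎

The horizon in the proof of Jayalal and Kalyani corresponds to $\tau<1/\|Y\|_F\le\tau_1$, which lies within the first plateau. Under the hypotheses of Theorem 5.4, closeness to a $K$-row-sparse matrix ends at $\tau_{K+1}$. Their horizon can therefore be extended by at most a factor independent of $\alpha$.

To bound the error of $X^{T_M}$ we need one property of Algorithm 1. Consider a measurable rule that selects $M$ columns in order, given $Y$ and the available columns. Call it *consistent* if deleting a column does not change the selections made before that column. Algorithm 1 and simultaneous orthogonal matching pursuit are both consistent.

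**Theorem 5.5 (Noise amplification).** *There are absolute constants $c,C>0$ such that the following holds in the Gaussian model. Let $h=K+\lceil5\log^3N\rceil$, $N>M\ge Ch$ and $L\ge256\log N$. Let $T$ be the output of a consistent rule. With probability at least $1-8N^{-3}$,*
$$\mathcal A(X^T)\ \ge\ c\,(M/h)^{\,1-16\sqrt{(\log N)/L}}.\tag{1}$$

*Proof sketch (full proof in Appendix C).* By consistency, each new column satisfies Gaussian tail bounds given its predecessors, at the cost of a union bound over the $N$ candidates. A trace potential shows that the final matrix is nearly singular in about $h$ directions. A determinant potential shows that the noise cannot be steered away from them. ∎

The exponent in (1) is at least $1/2$ when $L\ge1024\log N$. When $L\ge\log^3N$, the bound is of order $M/h$.

**Corollary 5.6.** *Under the assumptions of Theorem 5.5, with probability at least $1-1/N$, the quantity $\lim_{\alpha\to0}\mathcal A(X^\alpha_\infty)$ is at least the right side of (1) in each of the following cases.*

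*(a) For (GD) with any step size $\eta\le\eta_0(A,Y)$, and any signal.*

*(b) For (GF), if $L\ge4(M+K)$, $M\ge CK^2\log N$, and the nonzero rows satisfy $\langle x_j^\star,e\rangle\ge0$ and $\rho\le|x_j^\star|\le3\rho$ with $\rho\ge C\sigma\sqrt L$.*

*Proof sketch (full proof in Appendix C.3).* Standard Gaussian estimates verify the hypotheses of Theorem 5.4. ∎

For a strong signal, the $K$-th plateau is the oracle least-squares estimator, whose amplification is of order $K/M$. The loss in (1) therefore comes entirely from running past it.

No fixed choice of $\alpha$ and of the running time $t$ avoids this in case (b). The flow on data $sY$ equals $s$ times the flow on $Y$, started at scale $\alpha s^{-1/3}$ and run for time $s^{4/3}t$. As $s\to\infty$, the output divided by $s$ tends to $X^{T_M}$, although the signal-to-noise ratio has not changed.

## 6 Conclusion

In the regimes above, the implicit bias of IR-MMV is forward selection run to interpolation. Logarithmically many measurement vectors are enough to make this bias amplify noise polynomially. A recovery guarantee must therefore include a stopping rule that depends on the data or on the noise level.

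Our results take $\alpha\to0$ at fixed data and do not say how small $\alpha$ must be. We do not prove a matching upper bound, and we do not treat the $g$-first update order. For the flow with $L<4(M+K)$, the one missing step is to show that, almost surely, no transition ends with a row at zero.

## Appendix A: Gradient Updates

In Appendices A and B, constants may depend on $(A,Y)$ but never on $\alpha$. In Appendix B they may also depend on $\eta$.

The gradient flow of $\|Y-AX\|_F^2$ in the original factors is
$$\dot V_{i:}=2g_i^2\lambda_i^\top,\qquad \dot g_i=4g_i\,V_{i:}\lambda_i.$$
Put $v_i=2^{1/3}V_{i:}^\top$ and $\gamma_i=2^{-1/6}g_i$, and multiply time and step size by $2^{5/3}$. This gives (GF) and (GD), with $\alpha=2^{1/3}\sqrt L\,\alpha_V$.

The rows of $X$ obey $\dot x_i=H_i\lambda_i$ under (GF) and $x_i^+-x_i=\eta H_i\lambda_i$ under (GD), where respectively
$$H_i=\gamma_i^4I+2\gamma_i^2v_iv_i^\top,\qquad H_i=\gamma_i^4I+\gamma_i^2\big(2+\eta\langle\lambda_i,v_i^+\rangle\big)v_i^+v_i^{+\top}.\tag{2}$$
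We write $\mathcal H$ for the self-adjoint map that applies $H_i$ to row $i$.

**Proof of Lemma 5.1.** Drop the index $i$. Under (GF), both $\gamma^2$ and $|v|^2$ have derivative $2\gamma^2\langle\lambda,v\rangle$. Under (GD),
$$(\gamma^+)^2-\gamma^2=2\eta\gamma^2\langle\lambda,v^+\rangle+(\gamma^+-\gamma)^2,$$
$$|v^+|^2-|v|^2=2\eta\gamma^2\langle\lambda,v^+\rangle-|v^+-v|^2.$$
Subtract the second identity from the first. ∎

**Proof of Lemma 5.2.** Let $\hat v_i=v_i/|v_i|$. Balancedness and (2) give
$$\dot J_\Omega=-2\sum_{i:\,v_i\ne0}|v_i|^4\big\langle\Omega\lambda_i,(I+2\hat v_i\hat v_i^\top)\lambda_i\big\rangle.$$
The matrix $2\hat v_i\hat v_i^\top-I$ is orthogonal. Hence each inner product is at least $2\langle\Omega\lambda_i,\lambda_i\rangle-|\Omega\lambda_i||\lambda_i|$.

If $\Omega$ has condition number $\kappa^2$, Kantorovich's inequality states that $\langle\Omega\lambda,\lambda\rangle\ge\frac{2\kappa}{1+\kappa^2}|\Omega\lambda||\lambda|$. For $1\le\kappa<2+\sqrt3$ this fraction exceeds $1/2$. So $\dot J_\Omega<0$ unless every row has $v_i=0$ or $\lambda_i=0$. ∎

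**Lemma A.1 (A priori bounds).** *Let $(A,Y)$ be regular. There are $C,\eta_0>0$ with the following property for $\alpha\le1$ and $\eta\le\eta_0$. As long as at most $M$ rows of $X$ have norm above $1$, the loss does not increase,*
$$|v_i|\le\gamma_i\le C,\qquad \gamma_i^4I\preceq H_i\preceq CI,$$
*and $1/\gamma_i$ decreases at rate at most $C$.*

*Proof.* Let $f=\frac12\|Y-AX\|_F^2$. Any $M$ columns are independent. So the hypothesis and the inequality $f\le f(0)$ bound all $|x_i|$. If also $0\le b_i\le1$, then $|v_i|^3\le|x_i|$ and $\gamma_i^2\le|v_i|^2+1$. Hence $\theta=(v,\gamma)$ lies in a fixed bounded set. For (GF) both conditions always hold.

For (GD) we argue by induction on the iterates. We have
$$\Delta v_i=-\eta\nabla_{v_i}f,\qquad \Delta\gamma_i=-\tfrac\eta2\partial_{\gamma_i}f+\eta\gamma_i\langle\lambda_i,\Delta v_i\rangle.$$
On the bounded set, Taylor's formula gives, for small $\eta_0$,
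$$f^+-f\le-(1/\eta-C)|\Delta\theta|^2\le-|\Delta\theta|^2/(2\eta).$$
Lemma 5.1 then gives $0\le b_i\le2\eta f(0)\le1$, which closes the induction.

Decrease $\eta_0$ so that $|v_i^+|\le2\gamma_i$ and $\eta|\lambda_i||v_i^+|\le1/2$. Then $0<\gamma_i^+\le2\gamma_i$ and $1/\gamma_i^+\ge1/\gamma_i-2\eta|\lambda_i|$. For the flow, $\frac{d}{dt}\gamma_i^{-1}\ge-|\lambda_i|$. The bounds on $H_i$ follow from (2). ∎

We decrease $\eta_0$ once more so that $\eta\|A\|^2\|\mathcal H\|\le1$.

## Appendix B: Characterization of the Limiting Trajectory

### B.1 Proof of Lemma 5.3

We may take the columns uniform on the sphere and $Y$ an independent standard Gaussian matrix. The first two regularity conditions then hold almost surely.

For the third, we solve $u'=|u|^2\lambda$ with constant $\lambda$. Given the starting point $u$ and a duration $\Delta$, put
$$\omega^2=(u\cdot u)(\lambda\cdot\lambda)-(u\cdot\lambda)^2,\qquad F=\cos\omega\Delta-(u\cdot\lambda)\frac{\sin\omega\Delta}{\omega}.$$
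Differentiation shows that the solution at time $\Delta$ is
$$u+\frac{u\cdot u}{F}\,\frac{\sin\omega\Delta}{\omega}\,\lambda.\tag{3}$$
Its norm is $|u|/F$, so it blows up at the first zero of $F$. If $u$ and $\lambda$ make an angle $\vartheta\in(0,\pi)$, this happens at time $\vartheta/(|u||\lambda|\sin\vartheta)$.

Given $A$, any two of the vectors $Y^\top a_i$ have a joint density. So in the first round the blow-up times are almost surely finite and distinct.

Suppose that $\ell$ rounds are well defined, where $1\le\ell<M$, and let $k$ be unselected. These rounds are the same in the run without column $k$. Condition on $Y$ and the other columns. This fixes the sets $T_0,\dots,T_\ell$ and durations $\Delta_0,\dots,\Delta_{\ell-1}$ of that run. Fix any $\Delta_\ell>0$. By Fubini's theorem, it suffices to show that two sets of values of $a_k$ are null:

- those for which $u_k$ blows up exactly at $\tau_\ell+\Delta_\ell$;
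- those for which $u_k(\tau_\ell)$ is finite and parallel to $Y^\top\Pi_{T_\ell}a_k$.

Let $j$ be the first selected index, and let $\vartheta$ be the angle between $e$ and $Y^\top a_j$. For a unit vector $w\perp a_j$, put $a(z)=-a_j\cos z+w\sin z$. Allow $z$ to be complex, extend the dot product bilinearly, and iterate (3). Let $F_m(z)$ be the denominator for the duration $\Delta_m$. It is holomorphic on $\mathcal D_m$, where
$$\mathcal D_0=\mathbb C,\qquad \mathcal D_{m+1}=\mathcal D_m\setminus\{F_m=0\}.$$

At $z=0$ we have $F_0=2\cos\vartheta$, which is almost surely nonzero. For $m\ge1$ we have $F_m(0)=1$, because $\Pi_{T_m}a_j=0$. By induction, each $\mathcal D_m$ is connected and contains $0$, and each $F_m$ has isolated zeros. So the first set meets every such great circle in countably many points, and it is null.

For the second set, note that $Y^\top\Pi_{T_\ell}a(z)=\sin z\,Y^\top\Pi_{T_\ell}w$. At $z=0$ the iteration gives
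$$u^\circ=e-\frac{Y^\top a_j}{2\cos\vartheta\,|Y^\top a_j|}\ne0.$$
The same holomorphy argument applies whenever $Y^\top\Pi_{T_\ell}w$ is not parallel to $u^\circ$. This holds for almost every $w$, unless the range of $Y^\top\Pi_{T_\ell}$ lies in the line through $u^\circ$.

We exclude this for each fixed set $T\ni j$. If $|T|\le M-2$, the range of $Y^\top\Pi_T$ has dimension at least two. If $|T|=M-1$, it is spanned by $Y^\top n$, where $n$ is a unit normal to the columns in $T$. Given $(Y,a_j)$, the vector $u^\circ$ is fixed and $\pm n$ is uniform on the unit sphere of $a_j^\perp$. On that subspace $Y^\top$ has rank at least two. So $Y^\top n$ is almost surely not parallel to $u^\circ$. ∎

### B.2 Proof of Theorem 5.4

We first prove three lemmas.

**Lemma B.1 (Plateaus).** *Suppose Lemma A.1 applies up to time $t_1$. Let $|T|\le M$ and $\|X_{T^c}\|_F\le\delta\le1$ on $[t_0,t_1]$.*

*(i) If $\gamma_k\ge c_1>0$ on this interval for all $k\in T$, then, with constants depending on $c_1$,*
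$$\|X(t)-X^T\|_F\le C\big(e^{-c(t-t_0)}\|X(t_0)-X^T\|_F+\delta\big).$$

*(ii) If $\delta$ is small enough and $\|X(t_0)-X^T\|_F\le\delta$, then $\|X(t)-X^T\|_F\le C\delta$ on the interval.*

*Proof.* Let $E=A_T(X-X^T)_T$. Its derivative under (GF), or its increment divided by $\eta$ under (GD), is
$$-A_T\mathcal HA_T^\top\big(E+A_{T^c}X_{T^c}\big).$$
On matrices whose columns lie in the range of $A_T$, the operator $A_T\mathcal HA_T^\top$ is self-adjoint with spectrum in $[c,1/\eta_0]$. This proves (i).

For (ii), recall that $\gamma_k^3\ge|x_k|$ and that the rows of $X^T$ in $T$ are nonzero. So the hypothesis of (i) holds in a fixed neighborhood of $X^T$. For small $\delta$, part (i) prevents the trajectory from leaving that neighborhood. ∎

**Lemma B.2.** *For a strong signal, $T_K=S$.*

*Proof.* Let $X$ be supported on $S$, and put $d_k=x_k^\star-x_k$. Then for every $i$,
$$\lambda_i=d_i+\xi_i,\qquad|\xi_i|\le c_0\big(\max_k|d_k|+\rho\big).\tag{4}$$
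Take $X=X^T$ with $T\subseteq S$. For $k\in T$ we have $\lambda_k=0$, and for $k\notin T$ we have $|d_k|\le3\rho$. Thus $\max_k|d_k|\le3\rho$, and
$$|d_k|\le\rho/250\quad(k\in T),\qquad|\lambda_i-x_i^\star|\le\rho/250\quad(i\notin T).\tag{5}$$

The function $1/|u_i|$ changes at rate at most $|\lambda_i|$. So while $T_\ell\subseteq S$, no index outside $S$ can blow up before time $250/\rho$.

For an unselected $j\in S$, put $p=\langle u_j,x_j^\star\rangle/|x_j^\star|$. Then $p(0)\ge0$ and $p'\ge\rho|u_j|^2/2$. Until time $1/(4\rho)$ we have $|u_j|\ge1/2$, so $p\ge1/32$ at that time. From then on $p'\ge\rho p^2/2$, which forces blow-up before time $65/\rho$. Hence all of $S$ is selected first. ∎

**Lemma B.3 (No row is discarded).** *Assume the hypotheses of Theorem 5.4(b). There is a matrix $\Omega$ as in Lemma 5.2 with the following property. Let $T=T_\ell$ and $U=T_{\ell+1}$. Let $X^\circ$ be supported on $U$, not an equilibrium, and sufficiently close to $X^T$. Suppose that*
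$$J_I(X^\circ)\le J_I(X^T),\qquad J_\Omega(X^\circ)\le J_\Omega(X^T).$$
*Then the balanced flow from $X^\circ$ converges to $X^U$.*

*Proof.* The flow stays supported on $U$. It is bounded because $A_U$ is injective and the loss decreases. Its equilibria are the finitely many matrices $X^{T'}$ with $T'\subseteq U$, so by LaSalle's principle it converges to one of them. By Lemma 5.2, both $J_I$ and $J_\Omega$ are strictly smaller at $X^{T'}$ than at $X^T$. In particular $T'\ne T$.

*Case $\ell<K$.* Here $U\subseteq S$. By (5), initially all $|d_k|\le4\rho$, and $|d_k|\le\rho/2$ for $k\in T$. Equations (2) and (4) give
$$\tfrac12\tfrac{d}{dt}|d_k|^2\le-\gamma_k^4|d_k|\big(|d_k|-3|\xi_k|\big).$$
While $\max_k|d_k|\le5\rho$ we have $|\xi_k|\le6c_0\rho$. It follows that $|d_k(t)|\le\max\{|d_k(0)|,18c_0\rho\}$ for all time. So the rows in $T$ keep norm at least $\rho/2$. Hence $T'\supseteq T$, and $T'=U$.

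*Case $\ell\ge K$.* Define
$$\Omega=B^\top(BB^\top)^{-2}B+\|B\|^{-2}\big(I-B^\top(BB^\top)^{-1}B\big).$$
Its condition number is the square of that of $B$, and $B\Omega B^\top=I$. Write $X^\star=\Xi Q$, where the rows of $\Xi$ outside $S$ vanish. Then $Y=[A\Xi,\ I]\,B$, and for every $T'$,
$$J_\Omega(X^{T'})=\|\Pi_{T'}A\Xi\|_F^2+M-|T'|.$$
Since $T\supseteq S$, we have $J_\Omega(X^T)=M-|T|$. The strict decrease of $J_\Omega$ now gives $|T'|>|T|$, so $T'=U$. ∎

**Proof of the theorem.** It suffices to prove the limits along a subsequence of any sequence $\alpha\to0$. We show by induction on $\ell$ that there are times $t_\ell$ such that:

- $\alpha t_\ell\to\tau_\ell$ and $X(t_\ell)\to X^{T_\ell}$;
- for $k\notin T_\ell$, we have $v_k(t_\ell)/\alpha\to u_k(\tau_\ell)$, and $\gamma_k=O(\alpha)$ on $[0,t_\ell]$;
- under (GD), $b_k(t_\ell)\ge c>0$ for $k\in T_\ell$.

These hold with $t_0=0$. Assume them for some $\ell<M$. Put $T=T_\ell$, $U=T_{\ell+1}=T\cup\{i\}$ and $\bar\lambda_k=Y^\top\Pi_Ta_k$.

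*Step 1: the plateau.* Fix $\tau\in(\tau_\ell,\tau_{\ell+1})$. Let $D$ exceed the maximum of $|u_k|$ on $[\tau_\ell,\tau]$ over all $k\notin T$. Consider the times in $[t_\ell,\tau/\alpha]$ up to the first at which one of these $\gamma_k$ exceeds $D\alpha$.

On this interval Lemma B.1(ii) gives $X=X^T+o(1)$, so $\lambda_k=\bar\lambda_k+o(1)$. By Lemma 5.1, $b_k=O(\alpha^3)$ for $k\notin T$. Thus $v_k/\alpha$ solves the equation of Algorithm 1, or its Euler scheme with step $\eta\alpha$, with an $o(1)$ error in the vector field. By Grönwall's inequality it converges uniformly to $u_k$. So the level $D\alpha$ is not reached, and $X(\tau/\alpha)\to X^T$.

*Step 2: the other rows stay small.* For $k\notin U$, the function $u_k$ is bounded on $[\tau_\ell,\tau_{\ell+1}]$. Apply Step 1 with $\tau$ near $\tau_{\ell+1}$, and then the bound on $1/\gamma_k$ in Lemma A.1. This gives $\beta>0$ such that $\gamma_k=O(\alpha)$ until time $(\tau_{\ell+1}+\beta)/\alpha$. Lemma A.1 therefore applies until that time.

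On this interval $v_k/\alpha$ has bounded speed in the variable $\tau$. Hence $v_k(t)/\alpha\to u_k(\tau_{\ell+1})$ whenever $\alpha t\to\tau_{\ell+1}$.

*Step 3: row $i$ escapes.* Fix a small $r>0$, and let $t'$ be the first time after $t_\ell$ with $\gamma_i\ge r$. Then $\gamma_i(t')\le2r$. Up to time $t'$, and within the interval of Step 2, Lemma B.1(ii) gives $\|X-X^T\|_F\le Cr^3$. For small $r$ it follows that $|\lambda_i-\bar\lambda_i|\le|\bar\lambda_i|/2$.

Put $p=\langle v_i,\bar\lambda_i\rangle/|\bar\lambda_i|$. It grows at rate at least $|\bar\lambda_i|p^2/2$. Once $p>0$, the quantity $1/p$ therefore decreases at rate at least $|\bar\lambda_i|/4$, under both dynamics. By Step 1, $p(\tau/\alpha)/\alpha$ converges for each $\tau<\tau_{\ell+1}$, and its limit tends to $+\infty$ as $\tau\uparrow\tau_{\ell+1}$. Hence $\limsup\alpha t'\le\tau_{\ell+1}$. Step 1 gives the reverse inequality, so $\alpha t'\to\tau_{\ell+1}$.

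*Step 4: the transition under (GD).* The step at time $t'$ moves $v_i$ by at least $\eta r^2|\bar\lambda_i|/2$. By Lemma 5.1, $b_i\ge c$ from then on. All $\gamma_k$ with $k\in U$ are now bounded below. Lemma B.1(i) and Step 2 complete the induction step, with $t_{\ell+1}=t'+\alpha^{-1/2}$.

*Step 4: the transition under (GF).* Along a subsequence, $X(t')$ converges to some $X^\circ$ supported on $U$. This point is within $Cr^3$ of $X^T$. It is not an equilibrium, since $\gamma_i=r$ and $\lambda_i\ne0$ there. Both $J_I$ and $J_\Omega$ decrease on $[t_\ell,t']$, so Lemma B.3 applies to $X^\circ$.

By continuous dependence on initial data, $X(t'+s_\alpha)\to X^U$ for some $s_\alpha\to\infty$ with $\alpha s_\alpha\to0$. Take $t_{\ell+1}=t'+s_\alpha$.

*Step 5: the end of the trajectory.* At time $t_M$ the residual $R=Y-AX$ is $o(1)$. Its derivative, or its increment divided by $\eta$, is $-A\mathcal HA^\top R$. In a fixed neighborhood of $X^{T_M}$ this operator is bounded below, because $A_{T_M}$ is invertible.

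So $R$ decays exponentially there, and the total movement of $X$ is $O(\|R(t_M)\|_F)=o(1)$. The trajectory never leaves the neighborhood, and it converges. Together with Lemma B.2, this proves the theorem. ∎

## Appendix C: Supporting Lemmas and the Proof of Theorem 5.5

Constants in this appendix are absolute. We use two standard estimates.

For a standard Gaussian vector $\zeta$ and a matrix $G\succeq0$, each of the two inequalities
$$-2\sqrt q\,\|G\|_F\ \le\ \zeta^\top G\zeta-\operatorname{tr}G\ \le\ 2\sqrt q\,\|G\|_F+2q\|G\|\tag{6}$$
fails with probability at most $e^{-q}$ (Laurent and Massart, 2000).

For an $m\times n$ standard Gaussian matrix with $m\le n$, each of the two inequalities
$$s_{\min}\ge\sqrt n-\sqrt m-s,\qquad s_{\max}\le\sqrt n+\sqrt m+s\tag{7}$$
fails with probability at most $e^{-s^2/2}$ (Davidson and Szarek, 2001).

List the columns in $S$ first, and then those in $T\setminus S$ in order of selection. The list has length $j_*\in[M,M+K]$. Let $\Gamma_j$ be the sum of $aa^\top$ over its first $j$ columns. For $0<z\le1$, put
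$$P_j(z)=z(\Gamma_j+zI)^{-1},\qquad n_j(z)=\operatorname{tr}\big(zI+P_j(z)\big).$$
The matrix $X^T-X^\star$ is supported on $S\cup T$, and $A$ maps it to $W$. Therefore
$$\|X^T-X^\star\|_F^2\ge\operatorname{tr}\big(W^\top\Gamma_{j_*}^{-1}W\big)\ge z^{-1}\operatorname{tr}\big(W^\top P_{j_*}(z)W\big).\tag{8}$$
If column $j+1$ of the list is $\zeta/|\zeta|$, the Sherman–Morrison formula gives
$$P_{j+1}=P_j-\frac{P_j\zeta\zeta^\top P_j}{\zeta^\top(zI+P_j)\zeta}.\tag{9}$$
Since $0\prec P_j\preceq I$, it follows that $n_{j+1}\ge n_j-1$. Also $n_j\ge M-j$.

**Lemma C.1 (Deleting one column).** *For $j\ge K$, let $G_j\succeq0$ be a prescribed function of $(\Gamma_j,W)$, and let $\zeta$ be the Gaussian vector of column $j+1$. Either inequality in (6) holds for all these pairs $(G_j,\zeta)$, except with probability $NMe^{-q}$.*

*Proof.* For $k\notin S$, run the rule without column $k$, and form the matrices $G_j^{(k)}$ for as long as that list lasts. They are independent of $\zeta_k$, because $Y$ does not involve $a_k$. Apply (6) to the at most $NM$ pairs $(G_j^{(k)},\zeta_k)$ with $K\le j<M+K$. If $k$ is column $j+1$ of the actual list, consistency gives $G_j=G_j^{(k)}$. ∎

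### C.1 The selected matrix is nearly singular

**Lemma C.2.** *There is a deterministic $z\le\min\{1,C(h/M)^2\}$ such that, with probability at least $1-2N^{-3}$, we have $n_j(z)\ge255h$ for $K\le j\le j_*$, and*
$$\sum_{K\le j<j_*}\frac1{n_j(z)}\le\log\frac Mh+C,\qquad\sum_{K\le j<j_*}\frac1{n_j(z)^2}\le\frac Ch.$$

*Proof.* For $j\le M$, let $s_1,\dots,s_j$ be the nonzero eigenvalues of $\Gamma_j$. Define
$$\Phi_j(z)=M+\sum_{k\le j}\frac1{z+s_k},\qquad\Sigma_j(z)=\sum_{k\le j}\frac1{(z+s_k)^2}.$$
With $m=M-j$, we have $n_j=m+z\Phi_j$.

Let $m_1=16^4h$. For $m_1\le m\le M-K$, define
$$\epsilon_m=(h/m)^{1/4},\qquad\varphi_{M-K}=M,\qquad\varphi_{m-1}=\varphi_m\Big(1+\frac{1-4\epsilon_m}m\Big),\qquad z_m=\frac{\sqrt{hm}}{\varphi_m}.$$
Then $\epsilon_m\le1/16$ and $z_m\le1$. Since $(1+\frac3{4m})^2(1-\frac1m)\ge1$, we also have $z_{m-1}\le(1-\frac1m)z_m$. We claim that
$$\Phi_{M-m}(z_m)\ge\varphi_m.\tag{10}$$

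This is clear for $m=M-K$. Assume it for some $m>m_1$. Put $j=M-m$ and $z=z_m$, and abbreviate $P=P_j(z)$, $\Phi=\Phi_j(z)$, $\Sigma=\Sigma_j(z)$. Taking traces in (9) gives
$$\Phi_{j+1}(z)-\Phi=\frac{\zeta^\top G\zeta}{\zeta^\top(zI+P)\zeta},\qquad G=I+\frac{P-P^2}z.$$
Here $\operatorname{tr}G=\Phi-z\Sigma$ and $\|G\|\le2/z$, so $\|G\|_F^2\le2\Phi/z$. Also $\|zI+P\|\le2$. Apply Lemma C.1 with $q=h$. Outside an event of probability $2NMe^{-h}\le2N^{-3}$, at every step
$$\zeta^\top G\zeta\ge\Phi-z\Sigma-3\sqrt{h\Phi/z},\qquad \zeta^\top(zI+P)\zeta\le D:=\big(\sqrt{m+z\Phi}+2\sqrt h\big)^2.$$

The eigenvalues of successive Gram matrices interlace, so $\Sigma_{j+1}(z)\ge\Sigma$. By convexity in $z$, and since $D\ge m$,
$$\Phi_{j+1}(z_{m-1})\ \ge\ \Phi_{j+1}(z)+\frac{z\Sigma}m\ \ge\ \Phi+\Big(1-3\sqrt{\frac h{z\Phi}}\Big)\frac\Phi D.$$
The right side increases with $\Phi$ on $[\varphi_m,\infty)$. At $\Phi=\varphi_m$ the bracket equals $1-3\epsilon_m$, and $D\le m(1+3\epsilon_m^2)^2\le m/(1-\epsilon_m)$. So the right side is at least $\varphi_{m-1}$. This proves (10).

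Next, $1+\frac{1-4\epsilon_m}m=(1+\frac1m)(1-\frac{4\epsilon_m}{m+1})$ and $\sum_{m>m_1}\epsilon_m/m\le1/4$. Hence
$$\varphi_{m_1}\ge e^{-2}\,\frac{M(M-K+1)}{m_1+1}.$$
Take $z=z_{m_1}=256h/\varphi_{m_1}\le C(h/M)^2$.

By (10), $n_{M-m_1}(z)\ge m_1+256h$. At most $m_1+K$ steps follow, and each lowers $n_j$ by at most one. So $n_j\ge255h$ during these steps. Before them, $n_j\ge M-j>m_1$. Both sums follow. ∎

### C.2 Proof of Theorem 5.5

Fix the value $z$ of Lemma C.2. Put
$$q=5\log N,\qquad L'=\min\{L,\lceil5\log^3N\rceil\},\qquad\epsilon=\sqrt{q/L'}\le1.$$
Split the columns of $W$ into $\lfloor L/L'\rfloor$ blocks of $L'$ columns, and discard the rest. For one block $\bar W$, let $D_j=\bar W^\top P_j\bar W$. By (9),
$$\frac{\det D_{j+1}}{\det D_j}=1-\delta_j,\qquad\delta_j=\frac{\zeta^\top P_j\bar WD_j^{-1}\bar W^\top P_j\zeta}{\zeta^\top(zI+P_j)\zeta}.$$
The matrix in the numerator has the form $P_j^{1/2}\Pi P_j^{1/2}$, where $\Pi$ is an orthogonal projection of rank $L'$. So it has rank $L'$ and norm at most one.

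Call the block *good* if $D_K\succeq(\sigma^2M/4)I$ and, for every $j$,

- the numerator of $\delta_j$ is at most $L'(1+\sqrt2\,\epsilon)^2$;
- its denominator is at least $n_j-3\sqrt{qn_j}$.

Since $P_K\succeq\Pi_S$, inequality (7) shows that the condition on $D_K$ fails with probability at most $e^{-q}$. Together with Lemma C.1, a block is bad with probability at most $3N^{-3}$. By Markov's inequality, at least half of the blocks are good with probability at least $1-6N^{-3}$.

Work on this event and on the event of Lemma C.2. Then $n_j\ge255h\ge255L'$. For a good block,
$$\delta_j\le\frac{(1+\sqrt2\,\epsilon)^2}{1-\epsilon/5}\cdot\frac{L'}{n_j}\le(1+7\epsilon)\frac{L'}{n_j}\le\frac8{255}.$$
Using $\log(1-\delta)\ge-\delta-\delta^2$ and the two sums in Lemma C.2, we obtain
$$\frac1{L'}\log\frac{\det D_{j_*}}{\det D_K}\ge-(1+7\epsilon)\log\frac Mh-C.$$
The inequality of arithmetic and geometric means and the bound $z\le C(h/M)^2$ now give
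$$z^{-1}\operatorname{tr}D_{j_*}\ \ge\ z^{-1}L'(\det D_{j_*})^{1/L'}\ \ge\ c\,\sigma^2ML'\,(M/h)^{1-7\epsilon}.$$

There are at least $L/(4L')$ good blocks. Summing over them in (8) gives $\mathcal A(X^T)\ge c(M/h)^{1-7\epsilon}$. Finally,
$$7\epsilon\le16\sqrt{\frac{\log N}L}+\frac7{\log N},\qquad(M/h)^{-7/\log N}\ge e^{-7}.$$
This proves (1). ∎

### C.3 Proof of Corollary 5.6

In the Gaussian model, $Y$ has a density given $A$. By Lemma 5.3 the data are almost surely regular, and they remain so after any one column is deleted. Case (a) now follows from Theorems 5.4(a) and 5.5.

For case (b), we use the spherical bound $\Pr(|\langle a_i,a_j\rangle|>s)\le2e^{-Ms^2/2}$ and inequality (6). With probability at least $1-2N^{-2}$, they give
$$\mu\le\sqrt{8(\log N)/M},\qquad\max_i|W^\top a_i|\le2\sigma\sqrt L.$$
So the signal is strong when $C$ is large.

It remains to construct $Q$. Let $Q'\in\mathbb R^{K\times L}$ and $W'\in\mathbb R^{M\times L}$ be independent, with i.i.d. $\mathcal N(0,\sigma^2)$ entries. Choose an orthogonal matrix $O$, depending only on $Q'$, such that the row space of $Q'O$ contains the rows of $X^\star$. Then $W'O$ has the law of $W$, so we may take $W=W'O$ and $Q=Q'O$.

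The matrix $B$ then has the singular values of a Gaussian matrix with $M+K\le L/4$ rows. Apply (7) with $s=0.07\sqrt L$. With probability at least $1-2e^{-L/410}$, the condition number of $B$ is at most $1.57/0.43<2+\sqrt3$.

Since $L\ge4M\ge C\log^3N$, the failure probabilities sum to less than $1/N$. Theorems 5.4(b) and 5.5 complete the proof. ∎
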